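# Existence results for generalized complementarity problems with noncompact values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for multivalued complementarity problems in Hausdorff topological vector spaces with a continuous pairing. The mapping is upper semicontinuous, has acyclic values and satisfies a coercivity condition of Karamardian type. Compactness of the values is replaced by a weaker pointwise condition, so the theorem contains the main theorem of Kumar, Sahu and Pani. On a finitely generated cone this condition always holds, and the values need be neither closed nor bounded. We show that no other closed convex cone in a Banach space has this property. For semialgebraic cones in $\mathbb R^n$, we determine exactly the points at which compactness can be dropped.

2020 *Mathematics Subject Classification.* Primary 47J20; Secondary 47H04, 55N30, 90C33.

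*Keywords.* Complementarity problem, Variational inequality, Noncompact values, Acyclic mapping, Polyhedral cone.

## 1. Introduction

Complementarity problems express optimality and equilibrium conditions in mathematical programming, economics and mechanics. In the classical problem, a mapping $F:\mathbb R^n_+\to\mathbb R^n$ is given and one looks for $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Habetler and Price [11] replaced the orthant by a general cone, and Karamardian [12] proved an existence theorem in locally convex spaces. Saigal [22] treated multivalued mappings in $\mathbb R^n$ with compact contractible values; see also Fang and Peterson [9]. Allen [1] and Fan [8] weakened the coercivity condition. Park [17, 18] obtained very general existence theorems from minimax inequalities and from fixed point theorems for compact acyclic mappings. Sahu et al. [21] studied the multivalued problem in spaces in duality under a condition of Brézis type. Recently, Kumar, Sahu and Pani gave the following result, in the notation of Section 2.

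**Theorem 1.1 ([14, Theorem 3.1]).** *Suppose that the pairing is continuous on $K\times L$, where $K\subset X$ and $L\subset Y$ are closed convex cones in Hausdorff topological vector spaces. Problem (2) is solvable for every $F:K\to 2^Y$ with the following properties:*

- *(i) $F$ is upper semicontinuous;*
- *(ii) its values are nonempty, closed and convex, and it maps each compact convex subset of $K$ into a compact convex subset of $L$;*
- *(iii) for some nonempty compact convex $D\subset K$, each $x\in K\setminus D$ admits $z\in D$ with $\langle x-z,y\rangle>0$ for all $y\in F(x)$.*

Compactness of the values is the standard assumption in results of this kind, including the recent Hartman–Stampacchia theorem [10, Theorem 2.2]. Unbounded closed convex values are admitted for maximal monotone operators [20]. They are also admitted in Fan's coincidence theorems [7], where they are strictly separated from compact sets. For a nonmonotone complementarity problem neither device is available in general, because $F(x)$ has to be compared with a cone.

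This paper determines how far hypothesis (ii) can be removed. For coercive upper semicontinuous mappings with acyclic values, we prove the following.

- In the spaces of Theorem 1.1, compactness can be replaced by a pointwise condition involving the directions of $F(x)$ or the shape of $K$ near $x$ (Theorem 3.3). On any cone, this admits unbounded locally compact closed convex values under a recession condition (Corollary 3.4).
- On a finitely generated cone, such as the cone of problem (1), the values need be neither closed nor bounded (Corollary 3.5).
- In a Banach space paired with its dual, only finitely generated cones have this property, even for convex values (Theorem 4.3).
- On a semialgebraic cone in $\mathbb R^n$, compactness can be dropped exactly at the points where the cone is locally conical (Theorem 5.2).

The case of compact acyclic values is essentially known [17, 18, 22], and the use of two compact sets in the coercivity condition comes from [1, 8]. To our knowledge, the treatment of noncompact values and the two characterizations are new. The main tool is a version of the theorems of Vietoris–Begle [2] and Eilenberg–Montgomery [6] that does not require compact values.

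Section 2 contains the definitions and auxiliary facts. Section 3 proves the existence theorem. Sections 4 and 5 give the characterizations in Banach spaces and in finite dimensions, together with examples showing that the hypotheses are needed.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subset X$ and $L\subset Y$ are nonempty closed convex cones, and $\langle\cdot,\cdot\rangle$ is a bilinear form on $X\times Y$ that is continuous on $K\times L$. We write

$$K^*=\{y\in Y:\langle u,y\rangle\ge0\ \ \forall u\in K\},\qquad \operatorname{pos}C=\{\lambda c:\lambda>0,\ c\in C\}.$$

A set is *finite dimensional* if its linear span is.

For $F:K\to2^L$, the *extended generalized complementarity problem* asks for $x$ and $y$ with

$$x\in K,\qquad y\in F(x)\cap K^*,\qquad \langle x,y\rangle=0. \tag{2}$$

Such an $x$ is called a solution. For $A\subset K$ and $x\in K$, put

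$$N_A(x)=\{y\in L:\langle u-x,y\rangle\ge0\ \ \forall u\in A\}.$$

This is a closed convex cone, and it decreases as $A$ increases. Testing with $u=0$ and $u\in x+K$ gives $N_K(x)=\{y\in L\cap K^*:\langle x,y\rangle=0\}$. Hence $x$ is a solution if and only if $F(x)\cap N_K(x)\neq\emptyset$.

**Definition 2.1.** The mapping $F$ is *upper semicontinuous* (u.s.c.) if $\{x:F(x)\subset W\}$ is open for every open $W\subset L$.

**Definition 2.2.** Let $D\subset K$ be compact and let $Z\subset K$ be nonempty, compact and convex. The mapping $F$ is *$(D,Z)$-coercive* if for every $x\in K\setminus D$ and every $y\in F(x)$ there is $z\in Z$ with $\langle x-z,y\rangle>0$. Equivalently,

$$F(x)\cap N_Z(x)=\emptyset\qquad\forall x\in K\setminus D. \tag{3}$$

We call $F$ *coercive* if this holds for some pair $(D,Z)$.

The cone of feasible directions at $x\in K$ is

$$R(x)=\operatorname{pos}(K-x)=K+\mathbb Rx .$$

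Thus $N_K(x)$ consists of the elements of $L$ that are nonnegative on $R(x)$. Since $-u=(x-u)-x$, we also have

$$R(u)\subset R(x)\qquad\text{whenever } u\in K \text{ and } x-u\in K. \tag{4}$$

**Definition 2.3.** The cone $K$ is *locally conical* at $x\in K$ if $K\cap U=R(x)\cap U$ for some neighborhood $U$ of $x$.

Every $K$ is locally conical at $0$ and at the points interior to $K$ in its linear span. A finitely generated cone is locally conical everywhere. Indeed, it is defined in its span by finitely many linear inequalities; those active at $x$ hold on $R(x)$, and the others hold near $x$.

If $K$ is locally conical at $x$ and $0<t<1$, then

$$x'-tx\in K\qquad\text{for all } x'\in K \text{ sufficiently close to } x. \tag{5}$$

This holds because $(x'-tx)/(1-t)$ belongs to $R(x)$ and tends to $x$ as $x'\to x$.

We denote by $H^q$ sheaf cohomology with constant rational coefficients. The reduced groups $\tilde H^q$ of a nonempty space are obtained by factoring out the constants in degree $0$. We use the following standard facts [4, Chapters II and III].

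- (H1) $H^q$ is a homotopy invariant contravariant functor on topological spaces. A union of two open sets has a natural Mayer–Vietoris sequence.
- (H2) If $C$ is a compact subset of a Hausdorff space, or any subset of a metrizable space, then $H^q(C)=\varinjlim H^q(W)$, where $W$ runs over the open neighborhoods of $C$.
- (H3) $H^q$ agrees with Čech cohomology on paracompact spaces and with singular cohomology on manifolds.

**Definition 2.4.** A nonempty set $C\subset L$ is *acyclic* (in $L$) if, for every open $W\supset C$ in $L$ and every $q$, each class in $\tilde H^q(W)$ restricts to zero on some open $W'$ with $C\subset W'\subset W$.

Conditions imposed on the neighborhoods of the values are familiar from the approximation theory of multivalued mappings [19, 24].

**Lemma 2.5.** *Let $C\subset L$ be nonempty.*

- *(a) If $C$ is star-shaped, in particular if it is convex, then $C$ is acyclic.*
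- *(b) If $C$ is compact or $L$ is metrizable, then $C$ is acyclic if and only if its reduced rational Čech cohomology vanishes. This is the case when $C$ is contractible.*

*Proof.* Let $C$ be star-shaped about $c$ and let $W\supset C$ be open. The set $W'=\{y\in L:[c,y]\subset W\}$ is open because $[0,1]$ is compact. It satisfies $C\subset W'\subset W$ and is star-shaped about $c$, so $\tilde H^q(W')=0$. This proves (a). Part (b) follows from (H1)–(H3). $\square$

**Example 2.6.** Let $K=\mathbb R^n_+$, $L=\mathbb R^n$ and $e=(1,\dots,1)$, and put

$$F(0)=\mathbb R^n\setminus\mathbb R^n_+,\qquad F(x)=\{x-e/\|x\|\}\quad(x\ne0).$$

The set $F(0)$ is star-shaped about $-e$ and contains $F(x)$ for $\|x\|<1$. So $F$ is u.s.c. with acyclic values. It is coercive with $Z=\{0\}$, since $\langle x,x-e/\|x\|\rangle\ge\|x\|^2-\sqrt n$. As $x-e/\|x\|$ is unbounded near $0$, $F$ contains no u.s.c. mapping with nonempty compact values.

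The next fact is classical; see Klee [13]. We include a short proof.

**Lemma 2.7.** *A closed convex cone $K\subset\mathbb R^n$ such that $R(x)$ is closed for every $x\in K$ is finitely generated.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $0\ne x\in K$ and let $q$ be the quotient map onto $\mathbb R^n/\mathbb Rx$. For $u\in K$, (4) shows that

$$q^{-1}\big(q(K)+\mathbb Rq(u)\big)=K+\mathbb Rx+\mathbb Ru=R(x+u),$$

which is closed. Hence $q(K)$ is closed (take $u=0$) and satisfies the hypothesis of the lemma. So $q(K)$ is finitely generated, and therefore so is $R(x)$.

Scale generators $g_1,\dots,g_k$ of $R(x)$ so that $x+g_i\in K$. The polytope $\operatorname{conv}\{x,x+g_1,\dots,x+g_k\}\subset K$ is a neighborhood of $x$ in $x+R(x)$, hence in $K$. Finitely many such polytopes cover the unit vectors of $K$, and their vertices generate $K$. $\square$

## 3. Existence of Solutions for Problems with Noncompact Values

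When the values are not compact, the projection of the graph onto the domain need not be a closed map, so the Vietoris–Begle theorem does not apply. We work instead with certain neighborhoods of the graph.

Let $\Phi:S\to2^L$ and $B\subset S$. An open set $\Omega\subset S\times L$ is a *tube over $B$* if for each $x\in B$ there are open sets $U\ni x$ and $W\supset\Phi(x)$ with $U\times W\subset\Omega$. Finite intersections of tubes over $B$ are tubes over $B$. If $\Phi$ is u.s.c., a tube over $B$ is also a tube over an open neighborhood of $B$.

The following proof adapts the classical comparison of cohomology theories by continuity and Mayer–Vietoris sequences; see Lawson [15].

**Lemma 3.1.** *Let $S\subset\mathbb R^m$ be nonempty, compact and convex, and let $\Phi:S\to2^L$ be u.s.c. with acyclic values. If $\Omega$ is a tube over $S$ and $g:\Omega\to S$ is continuous, then $g(x,y)=x$ for some $(x,y)\in\Omega$.*

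*Proof.* We may assume that $m\ge1$, that $S=\{x:\|x\|\le2r\}$ and that $\|g\|\le r$, where $r>0$. To see this, choose a ball of radius $r$ about $0$ containing the given set $S$. Let $\Pi$ be the metric projection of the ball of radius $2r$ onto that set. Replace the data by $\Phi\circ\Pi$, $\{(x,y):(\Pi x,y)\in\Omega\}$ and $g(\Pi x,y)$. The hypotheses are preserved, and $g(\Pi x,y)=x$ implies $\Pi x=x$.

For closed $B\subset S$ define

$$h^q(B)=\varinjlim H^q(O),$$

where $O$ runs over the tubes over $B$. Thus $h^q(\emptyset)=0$. For $B\neq\emptyset$ all these tubes are nonempty, and we define $\tilde h^q(B)$ in the same way from $\tilde H^q$. If $V\supset B$ is open in $S$, then $V\times L$ is a tube over $B$. By (H2), the projections $V\times L\to V$ therefore induce homomorphisms $\pi^*:H^q(B)\to h^q(B)$.

*Step 1: Mayer–Vietoris sequences.* Let $B_1,B_2$ be closed and let $O_i$ run over the tubes over $B_i$. The unions $O_1\cup O_2$ are exactly the tubes over $B_1\cup B_2$, and each $O_1\cap O_2$ is a tube over $B_1\cap B_2$.

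Conversely, let $O$ be a tube over $B_1\cap B_2$. It is a tube over an open set $V\supset B_1\cap B_2$. The disjoint compact sets $B_1\setminus V$ and $B_2\setminus V$ have disjoint open neighborhoods $V_1$ and $V_2$. Then $O_i=O\cup(V_i\times L)$ is a tube over $B_i$, and $O_1\cap O_2=O$.

Direct limits preserve exactness, so (H1) gives an exact sequence

$$\cdots\to h^{q-1}(B_1\cap B_2)\to h^q(B_1\cup B_2)\to h^q(B_1)\oplus h^q(B_2)\to h^q(B_1\cap B_2)\to\cdots. \tag{6}$$

If $B_1\cap B_2\ne\emptyset$, the reduced sequence is exact too. The same construction with $L$ replaced by a point gives the corresponding sequence for $H^q$, and $\pi^*$ commutes with the two sequences.

*Step 2: points.* The sets $U\times W$, with $U$ a convex open neighborhood of $x$ in $S$ and $W\supset\Phi(x)$ open, are cofinal among the tubes over $\{x\}$. Since $\tilde H^q(U\times W)=\tilde H^q(W)$, acyclicity gives $\tilde h^q(\{x\})=0$ for all $q$.

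*Step 3: cells.* We show by induction on $k$ that $\tilde h^q(B)=0$ for all $q$ if $B\subset S$ is homeomorphic to $[0,1]^k$. The case $k=0$ is Step 2.

Let $k\ge1$ and suppose that $0\neq\alpha\in\tilde h^q(B)$. Cut the cube into two halves, which meet in a $(k-1)$-cell. By the reduced form of (6) and the induction hypothesis, $\alpha$ is nonzero on one of the halves. Repeat this, taking the coordinate directions in turn. We obtain nested cells $B_n$ that shrink to a point $x$, with $\alpha$ nonzero on each of them.

By Step 2, a representative of $\alpha$ vanishes on some tube over $\{x\}$. This is a tube over $B_n$ for large $n$, a contradiction. In particular, $\pi^*$ is an isomorphism for every cell.

*Step 4: spheres.* A $k$-sphere is the union of two cells meeting in a $(k-1)$-sphere, the $(-1)$-sphere being empty. By induction, (6) and the five lemma, $\pi^*$ is an isomorphism for the boundary sphere $\partial S$. It maps constants onto constants, so it is also an isomorphism of the reduced groups.

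*Step 5: conclusion.* Suppose that $\varphi(x,y)=x-g(x,y)$ has no zero in $\Omega$. Let $0\ne\gamma\in\tilde H^{m-1}(\mathbb R^m\setminus\{0\})$. By Step 3, $\varphi^*\gamma$ represents zero in $\tilde h^{m-1}(S)$, and hence in $\tilde h^{m-1}(\partial S)$.

On the other hand, $\{(x,y)\in\Omega:\|x\|>r\}$ is a tube over $\partial S$. On it, the maps $x-sg(x,y)$, $0\le s\le1$, form a homotopy in $\mathbb R^m\setminus\{0\}$ from $(x,y)\mapsto x$ to $\varphi$. So $\varphi^*\gamma$ represents $\pi^*(\gamma|_{\partial S})$, which is nonzero by Step 4. This contradiction proves the lemma. $\square$

**Lemma 3.2.** *Let $T\subset K$ and $x\in K$, and let $\Gamma\subset L$ be a compact set disjoint from $N_T(x)$. Then there are a finite set $A\subset T$, an open neighborhood $U$ of $x$ in $K$ and an open set $W\supset\operatorname{pos}\Gamma$ in $L$ such that $W\cap N_A(x')=\emptyset$ for all $x'\in U$.*

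*Proof.* For each $c\in\Gamma$ choose $u_c\in T$ with $\langle u_c-x,c\rangle<0$. By continuity, there are open sets $U_c\ni x$ and $W_c\ni c$ with $\langle u_c-x',y\rangle<0$ on $U_c\times W_c$. Cover $\Gamma$ by $W_{c_1},\dots,W_{c_k}$. Take $A=\{u_{c_1},\dots,u_{c_k}\}$, $U=\bigcap_iU_{c_i}$ and $W=\operatorname{pos}\bigcup_iW_{c_i}$. $\square$

We now come to the main result. Given $(D,Z)$, we write $T_x=K$ for $x\in D$ and $T_x=Z$ for $x\in K\setminus D$.

**Theorem 3.3.** *Let $K\subset X$ and $L\subset Y$ be closed convex cones in Hausdorff topological vector spaces, with the pairing continuous on $K\times L$. Suppose that $F:K\to2^L$ has the following properties:*

- *(i) $F$ is u.s.c. and its values are acyclic;*
- *(ii) $F$ is $(D,Z)$-coercive;*
- *(iii) each $x\in K$ satisfies at least one of these two conditions:*
  - *(a) There is a compact set $\Gamma\subset L$ with $F(x)\subset\operatorname{pos}\Gamma$ and $\Gamma\cap N_{T_x}(x)\subset\operatorname{pos}F(x)$.*
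  - *(b) $K$ is locally conical at $x$. If $x\notin D$, then $Z$ is finite dimensional. If $x\in D$ and $F(x)$ meets $N_{K\cap E}(x)$ for every finite dimensional subspace $E$ of $X$, then $F(x)$ meets $N_K(x)$.*

*Then the solutions of problem (2) form a nonempty compact subset of $D$.*

*Proof.* Replacing $Z$ by $\operatorname{conv}(Z\cup\{0\})$ preserves the hypotheses, so we assume that $0\in Z$. By (3), every solution lies in $D$.

If $x$ is not a solution, then $F(x)$ misses the cone $N_{T_x}(x)$, and so does $\operatorname{pos}F(x)$. If in addition (a) holds at $x$, then $\Gamma\cap N_{T_x}(x)=\emptyset$. In that case Lemma 3.2 applies with $T=T_x$ and gives $W\supset F(x)$.

*Step 1: points of $D$.* Let $x\in D$ not be a solution. We claim that there are a finite dimensional subspace $E_x$, an open neighborhood $U_x$ of $x$ in $K$ and an open set $W_x\supset F(U_x)$ such that

$$\forall x'\in U_x\ \ \forall y\in W_x\ \ \exists u\in K\cap\big(E_x\cup(x'+E_x)\big):\quad\langle u-x',y\rangle<0. \tag{7}$$

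It suffices to arrange $W_x\supset F(x)$, since $U_x$ can then be shrunk by upper semicontinuity.

Under (a), use Lemma 3.2 and take $E_x=\operatorname{span}A$.

Under (b), there is a finite dimensional subspace $E_x$ such that $F(x)$ lies in the open set $W_x=L\setminus N_{K\cap E_x}(x)$. We may enlarge $E_x$ to contain $x$. By (5), choose $U_x$ with $x'-x/2\in K$ for $x'\in U_x$. Given $y\in W_x$, take $v\in K\cap E_x$ with $\langle v-x,y\rangle<0$. Then

$$u=x'+\tfrac12(v-x)=\big(x'-\tfrac12x\big)+\tfrac12v$$

satisfies (7). This proves the claim.

By (7), no point of $U_x$ is a solution. So the solution set is closed in $D$, and hence compact. From now on, suppose that it is empty.

*Step 2: choice of a finite dimensional set.* Cover $D$ by finitely many sets $U_{x_j}$. Let $E$ be a finite dimensional subspace that contains all the $E_{x_j}$, and that also contains $Z$ if $Z$ is finite dimensional. Fix a norm $|\cdot|$ on $E$. The set $(D-Z)\cap E$ is compact, so some $r>0$ exceeds the norms of all its elements. Put

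$$B_r=\{e\in E:|e|\le r\},\qquad\Sigma_r=\{e\in E:|e|=r\}.$$

The compact set $Z+\Sigma_r$ misses $D$. Therefore

$$O=\Big(\bigcup_jU_{x_j}\Big)\setminus(Z+\Sigma_r)$$

is an open neighborhood of $D$ in $K$. The set $Q=K\cap(Z+B_r)$ is compact.

If $Z$ is finite dimensional, let $P=Z$. Otherwise (a) holds at every point of the compact set $Q\setminus O$. By Lemma 3.2 and upper semicontinuity, this set is covered by finitely many open sets $U_i'$, with finite sets $A_i\subset Z$ and open sets $W_i'\supset F(U_i')$, such that

$$W_i'\cap N_{A_i}(x')=\emptyset\qquad\forall x'\in U_i'. \tag{8}$$

In this case let $P=\operatorname{conv}\big(\{0\}\cup\bigcup_iA_i\big)$.

In both cases $0\in P\subset Z$, and

$$S=K\cap(P+B_r)$$

is a finite dimensional compact convex set with $P\subset S\subset Q$.

*Step 3: construction of a tube.* We show that each $x\in S$ has a neighborhood $U$ in $S$ and an open set $W\supset F(x)$ such that

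$$W\cap N_S(x')=\emptyset\qquad\forall x'\in U. \tag{9}$$

First let $x\in O$, say $x\in U_{x_j}$. Take $U=S\cap O\cap U_{x_j}$ and $W=W_{x_j}$. Let $x'\in U$ and $y\in W$, and let $u$ be given by (7). Write $x'=p+e$ with $p\in P$ and $e\in B_r$. Since $x'\notin Z+\Sigma_r$, we have $|e|<r$. Also $u=p'+e'$ with $p'\in\{0,p\}$ and $e'\in E$. For small $\varepsilon>0$, it follows that

$$x'+\varepsilon(u-x')=\big((1-\varepsilon)p+\varepsilon p'\big)+\big((1-\varepsilon)e+\varepsilon e'\big)\in K\cap(P+B_r)=S.$$

As $\langle u-x',y\rangle<0$, we get $y\notin N_S(x')$.

Now let $x\notin O$, so that $x\notin D$. If $Z$ is infinite dimensional, (9) follows from (8), because $A_i\subset S$. If $Z$ is finite dimensional and (a) holds at $x$, then (9) follows from Lemma 3.2, because $Z\subset S$.

In the remaining case, $P=Z$, $S\subset E$ and $K$ is locally conical at $x$. Choose $t\in(0,1)$ with $|(1-t)x|<r$. By (5), $x'-tx\in K\cap B_r$ for all $x'$ in a neighborhood $U$ of $x$ in $S$. For these $x'$ and every $z\in Z$,

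$$x'+t(z-x)=tz+(x'-tx)\in K\cap(Z+B_r)=S.$$

Hence $N_S(x')\subset N_Z(x)$. The open set $W=L\setminus N_Z(x)$ contains $F(x)$ by (3), and it satisfies (9).

*Step 4: conclusion.* Identify $\operatorname{span}S$ with a Euclidean space $\mathbb R^m$. For $y\in L$, define $\rho(y)\in\mathbb R^m$ by $u^T\rho(y)=\langle u,y\rangle$ for all $u\in\mathbb R^m$. The map $\rho$ is continuous, because $\operatorname{span}S$ has a basis in $K$. Let

$$g(x,y)=\Pi_S\big(x-\rho(y)\big),\qquad (x,y)\in S\times L,$$

where $\Pi_S$ is the metric projection. Then $g$ is continuous, and $g(x,y)=x$ if and only if $y\in N_S(x)$. By (9), the open set $\Omega=\{(x,y):g(x,y)\ne x\}$ is a tube over $S$ for $F|_S$. This contradicts Lemma 3.1. $\square$

For a closed convex set $C$, let $C^\infty$ denote its recession cone. The recession condition below is modelled on Dieudonné's separation theorem [5].

**Corollary 3.4.** *Let $F:K\to2^L$ be u.s.c. and $(D,Z)$-coercive. Suppose that for each $x\in K$, either*

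- *(i) $F(x)$ is compact and acyclic, or*
- *(ii) $F(x)$ is nonempty, closed, convex and locally compact, and $F(x)^\infty\cap N_{T_x}(x)=\{0\}$.*

*Then problem (2) has a solution.*

*Proof.* The values are acyclic, by Lemma 2.5 in case (ii). We verify condition (a) of Theorem 3.3. In case (i), take $\Gamma=F(x)$.

In case (ii), write $C=F(x)$ and fix $c_0\in C$. Choose a closed neighborhood $V$ of $0$ such that $C_0=(C-c_0)\cap V$ is compact. Let

$$\Gamma_1=\operatorname{cl}\{\lambda c:\ c\in C,\ 0<\lambda\le1,\ \lambda(c-c_0)\in\partial V\},\qquad\Gamma=(c_0+C_0)\cup\Gamma_1.$$

By convexity, $\Gamma_1\subset[0,1]c_0+C_0$, so $\Gamma$ is a compact subset of $L$. If $c\in C$ and $c-c_0\notin V$, the segment from $0$ to $c-c_0$ meets $\partial V$. Hence $C\subset\operatorname{pos}\Gamma$.

Let $d\in\Gamma_1$ be the limit of a net $\lambda_ic_i$ as above. We may assume that $\lambda_i\to\lambda$. If $\lambda>0$, then $d/\lambda\in C$. If $\lambda=0$, then $d=\lim\lambda_i(c_i-c_0)\in\partial V$, so $d\ne0$. Moreover, in this case,

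$$c+sd=\lim\big((1-s\lambda_i)c+s\lambda_ic_i\big)\in C\qquad(c\in C,\ s>0).$$

Thus $\Gamma\subset\operatorname{pos}C\cup(C^\infty\setminus\{0\})$, and (a) follows. $\square$

**Corollary 3.5.** *If $K$ is finitely generated, then problem (2) has a solution for every coercive u.s.c. mapping $F:K\to2^L$ with acyclic values.*

*Proof.* The cone is finite dimensional and locally conical everywhere. So condition (b) of Theorem 3.3 holds at every point; for its last part, take $E=\operatorname{span}K$. $\square$

**Remark 3.6.** Hypothesis (ii) of Theorem 1.1 makes every value a nonempty compact convex subset of $L$, and hypothesis (iii) gives $(D,D)$-coercivity. So Theorem 1.1 is contained in case (i) of Corollary 3.4. For finitely generated cones, Corollary 3.5 reduces its hypothesis (ii) to the requirement that the values be acyclic subsets of $L$.

## 4. Noncompact Values in Banach Spaces

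In this section $X$ is a real Banach space and $Y=L=X^*$. Both carry their norm topologies. We first give a convenient form of condition (b).

**Theorem 4.1.** *Let $F:K\to2^{X^*}$ be u.s.c. and $(D,Z)$-coercive, with $Z$ finite dimensional. Suppose that for each $x\in K$, either*

- *(i) $F(x)$ is compact and acyclic, or*
- *(ii) $K$ is locally conical at $x$, $F(x)$ is nonempty and convex, and $F(x)-N_K(x)$ is weak\* closed.*

*Then problem (2) has a solution.*

*Proof.* By Theorem 3.3, it suffices to check the last part of (b) at a point $x$ that satisfies (ii) and is not a solution. Separate $0$ from $F(x)-N_K(x)$. This gives $d\in X$ such that $\langle d,\cdot\rangle\le-1$ on $F(x)$ and $\langle d,\cdot\rangle\ge0$ on $N_K(x)$. By the bipolar theorem, $d\in\operatorname{cl}R(x)$.

Since $K$ is closed and agrees with $R(x)$ near $x$, the point $u=x+\varepsilon d$ belongs to $K$ for small $\varepsilon>0$. Then $F(x)$ misses $N_{K\cap E}(x)$ for $E=\mathbb Ru$. $\square$

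At an interior point of $K$, condition (ii) admits every nonempty weak\* closed convex set.

We next show that Corollary 3.5 characterizes the finitely generated cones. The counterexamples come from disjoint convex sets that cannot be separated, a phenomenon that goes back to Tukey [23].

**Lemma 4.2.** *Let $x_0\in K$, and let $C\subset X^*$ be a nonempty convex set such that*

$$C\cap N_K(x_0)=\emptyset,\qquad\sup_{y\in C}\langle v,y\rangle>0\quad\forall v\in R(x_0)\setminus\{0\}. \tag{10}$$

*Then there is a u.s.c. $(\{x_0\},\{x_0\})$-coercive mapping $F$, single valued off $x_0$ and with $F(x_0)=C$, for which problem (2) has no solution.*

*Proof.* The open sets $\{x\in K:\langle x-x_0,y\rangle>0\}$, $y\in C$, cover the metric space $K\setminus\{x_0\}$. Take a locally finite partition of unity $(\psi_y)$ subordinate to this cover, and put $f(x)=\sum_y\psi_y(x)y$. Then $f:K\setminus\{x_0\}\to C$ is continuous and $\langle x-x_0,f(x)\rangle>0$.

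Let $F(x)=\{f(x)\}$ for $x\ne x_0$ and $F(x_0)=C$. All values lie in $F(x_0)$, so $F$ is u.s.c. The inequality gives coercivity and excludes solutions $x\ne x_0$. The point $x_0$ is excluded by (10). $\square$

**Theorem 4.3.** *For a closed convex cone $K$ in a Banach space $X$, the following are equivalent:*

- *(i) $K$ is finitely generated;*
- *(ii) problem (2) is solvable for every coercive u.s.c. mapping $F:K\to2^{X^*}$ with acyclic values;*
- *(iii) problem (2) is solvable for every u.s.c. mapping $F:K\to2^{X^*}$ with nonempty convex values that is $(\{x_0\},\{x_0\})$-coercive for some $x_0\in K$.*

*If $K\ne X$, the equivalence remains true when the values in (iii) are also required to be weak\* closed.*

*Proof.* Corollary 3.5 gives (i)$\Rightarrow$(ii), and Lemma 2.5 gives (ii)$\Rightarrow$(iii). Suppose that $K$ is not finitely generated. By Lemma 4.2, it suffices to find $x_0$ and a nonempty convex set $C$ satisfying (10), with $C$ weak\* closed if $K\ne X$.

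*Case 1: $K=X$.* Then $X$ is infinite dimensional, so there is a discontinuous linear functional $\xi$ on $X^*$. The convex set $C=\xi^{-1}(1)$ is dense and does not contain $0$. It satisfies (10) with $x_0=0$.

*Case 2: $R(x_0)$ is not closed for some $x_0\in K$.* Take $d\in\operatorname{cl}R(x_0)\setminus R(x_0)$ and let

$$C=\{y\in X^*:\langle d,y\rangle\le-1\}.$$

Elements of $N_K(x_0)$ are nonnegative at $d$, so they do not belong to $C$. A nonzero $v\in R(x_0)$ is not a positive multiple of $d$. It is therefore a negative multiple of $d$ or linearly independent of $d$. In both cases $\langle v,\cdot\rangle$ is unbounded above on $C$.

*Case 3: $K\neq X$ and every $R(x)$ is closed.* If $E$ is a finite dimensional subspace and $x\in K\cap E$, then $(K\cap E)+\mathbb Rx=R(x)\cap E$ is closed. By Lemma 2.7, every such section $K\cap E$ is finitely generated. In particular, $K$ is infinite dimensional.

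We first find $x_0\in K\setminus\operatorname{int}K$ such that the closed subspace

$$V=R(x_0)\cap(-R(x_0))$$

is infinite dimensional. If $\operatorname{int}K=\emptyset$, take linearly independent $u_k\in K$ with $\|u_k\|\le2^{-k}$ and put $x_0=\sum_ku_k$. By (4), $V$ contains every $u_k$.

Otherwise fix $e\in\operatorname{int}K$. Since $K\ne X$, we have $0\in\partial K$. Choose finite dimensional subspaces $E_1\subset E_2\subset\cdots$ containing $e$, with $\dim E_k\to\infty$. If $s$ is interior to $K\cap E_k$ in $E_k$, then $s-\varepsilon e\in K$ for small $\varepsilon>0$, so $s\in\operatorname{int}K$. Hence $\partial K\cap E_k$ is the boundary of the polyhedral cone $K\cap E_k$ in $E_k$. It is thus the union of the facets of that cone.

Put $s_0=0$. Given $s_{k-1}\in\partial K\cap E_k$, choose a facet $G_k$ of $K\cap E_k$ containing it. Choose $u_k$ in the relative interior of $G_k$ with $\|u_k\|\le2^{-k}$, and put $s_k=s_{k-1}+u_k\in G_k\subset\partial K$. Then $x_0=\lim s_k$ belongs to $\partial K$. By (4),

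$$\operatorname{span}G_k\subset R(u_k)\subset R(x_0),$$

so $\dim V\ge\dim E_k-1$ for every $k$, as required.

Since $x_0\notin\operatorname{int}K$, Baire's theorem shows that the closed convex set $K-x_0$ is not absorbing. So $R(x_0)$ is a proper closed convex cone. Choose a nonzero $g\in X^*$ that is nonnegative on $R(x_0)$, and choose $p\in X$ with $\langle p,g\rangle=-1$. The functional $g$ and all elements of $N_K(x_0)$ vanish on $V$.

Every infinite dimensional Banach space contains a basic sequence [16, Theorem 1.a.5]. Let $(e_n)$ be one in $V$, and extend its coordinate functionals to $e_n^*\in X^*$. The functional $h=-\sum_n2^{-n}e_n^*/\|e_n^*\|$ is negative at every $e_n$. Keeping $h$ fixed, rescale the $e_n$ so that $\langle e_n,h\rangle=-n$. Define

$$C=\{y\in X^*:\langle p+e_n,y\rangle\le-n\ \ \forall n\ge1\}.$$

This set is convex and weak\* closed. An element $y\in C\cap N_K(x_0)$ would satisfy $\langle p,y\rangle\le-n$ for all $n$, so the intersection is empty.

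Let $0\ne v\in R(x_0)$. The closed linear spans of the tails of a basic sequence have intersection $\{0\}$. So there is $\ell\in X^*$ with $\langle v,\ell\rangle=1$ that vanishes at all but finitely many $e_n$. Choose $t$ with $\langle v,h\rangle+t>0$, and let $y=h+t\ell+sg$ with $s\ge0$. Then $\langle v,y\rangle>0$, and

$$\langle p+e_n,y\rangle=-n-s+\langle p,h+t\ell\rangle+t\langle e_n,\ell\rangle.$$

For large $s$, the right side is at most $-n$ for every $n$, so $y\in C$. Thus $C$ is nonempty and satisfies (10). $\square$

The next example shows that finite dimensionality of $Z$ cannot be omitted from condition (b) of Theorem 3.3.

**Example 4.4.** Let $K=X=\mathbb R\times\ell^2$, identified with its dual. Put

$$D=\{0\},\qquad Z=\{0\}\times\{z:|z_n|\le2^{-n}\ \forall n\},\qquad\nu(w)=\sum_n2^{-n}|w_n|.$$

Define

$$F(s,w)=\Big\{\Big(-1,\ \frac{(|s|+3)\,w}{\nu(w)}\Big)\Big\}\quad(w\ne0),\qquad F(s,0)=\{-1\}\times\{v:\nu(v)\ge\lceil|s|\rceil+1\}.$$

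Each set $\{v:\nu(v)\ge c\}$ with $c>0$ is a radial retract of the contractible space $\ell^2\setminus\{0\}$. So all values are closed and contractible. We have $F(s',w')\subset F(s,0)$ whenever $s'$ is close to $s$, so $F$ is u.s.c. For $x=(s,w)$ and $y=(-1,v)\in F(x)$,

$$\max_{z\in Z}\langle x-z,y\rangle=-s+\langle w,v\rangle+\nu(v)\ge1,$$

so $F$ is $(D,Z)$-coercive. The cone is locally conical everywhere, and $F(0)$ misses $N_{E}(0)$ for $E=\mathbb R\times\{0\}$. But no value contains $0$, so problem (2) has no solution.

## 5. Noncompact Values in Finite Dimensional Normed Spaces

We now identify $X$ and $Y=L=X^*$ with the Euclidean space $\mathbb R^n$. By Lemma 2.5, the acyclic sets are exactly the nonempty sets with trivial reduced rational Čech cohomology.

**Theorem 5.1.** *Let $K\subset\mathbb R^n$ be a closed convex cone, and let $F:K\to2^{\mathbb R^n}$ satisfy the following:*

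- *(i) $F$ is u.s.c. and coercive, and its values are acyclic;*
- *(ii) $F(x)$ is compact at every point $x$ where $K$ is not locally conical.*

*Then problem (2) has a solution.*

*Proof.* Condition (b) of Theorem 3.3 holds wherever $K$ is locally conical. At the other points, condition (a) holds with $\Gamma=F(x)$. $\square$

For semialgebraic cones, hypothesis (ii) cannot be dropped at even one point. This class includes the second order cones and the cones of positive semidefinite and of copositive matrices.

**Theorem 5.2.** *Let $K\subset\mathbb R^n$ be a semialgebraic closed convex cone and let $\Lambda\subset K$. The following are equivalent:*

- *(i) $K$ is locally conical at every point of $\Lambda$;*
- *(ii) problem (2) is solvable for every coercive u.s.c. mapping with acyclic values whose values on $K\setminus\Lambda$ are compact.*

*If (i) fails at $x_0\in\Lambda$, then (ii) fails for a $(D,D)$-coercive mapping that is single valued off $x_0$ and whose value at $x_0$ is a closed half-space.*

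*Proof.* Theorem 5.1 gives (i)$\Rightarrow$(ii). Suppose that $K$ is not locally conical at $x_0\in\Lambda$. Then $x_0\ne0$, and $x_0$ lies in the closure of the semialgebraic set $R(x_0)\setminus K$. By the curve selection lemma [3, Theorem 2.5.5], there is a continuous curve $w_0:[0,1]\to\mathbb R^n$ with $w_0(0)=x_0$ and $w_0(t)\in R(x_0)\setminus K$ for $t>0$.

The function $\mu(t)=t+\max_{[0,t]}\|w_0-x_0\|$ is continuous and strictly increasing, with $\mu(0)=0$ and $\mu(1)\ge1$. So $w=w_0\circ\mu^{-1}$ satisfies $\|w(s)-x_0\|<s$ for $0<s\le1$. For these $s$, put

$$a(s)=\Pi_K(w(s)),\qquad b(s)=a(s)-w(s).$$

By the properties of the metric projection, $\|a(s)-x_0\|<s$ and $0\ne b(s)\in N_K(a(s))$. In particular $b(s)\in K^*$ and $\langle w(s),b(s)\rangle=-\|b(s)\|^2<0$. Since $w(s)\in K+\mathbb Rx_0$, the number $\langle x_0,b(s)\rangle$ cannot be zero. It is therefore positive.

For $x\in K\setminus\{x_0\}$, let $\tau=\min\{1,\|x-x_0\|\}$ and

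$$f(x)=x-a(\tau)+\frac{b(\tau)}{\langle x_0,b(\tau)\rangle}.$$

The map $f$ is continuous. Since $\|a(\tau)-x_0\|<\|x-x_0\|$, we have

$$\langle x-a(\tau),f(x)\rangle\ge\|x-a(\tau)\|^2>0,\qquad\langle x_0,f(x)\rangle\ge1-2\|x_0\|\,\|x-x_0\|. \tag{11}$$

Define $F(x)=\{f(x)\}$ for $x\ne x_0$, and $F(x_0)=\{y:\langle x_0,y\rangle\ge1/2\}$.

By the second inequality in (11), $F(x)\subset F(x_0)$ for $x$ near $x_0$, so $F$ is u.s.c. By the first, no $x\ne x_0$ is a solution, and $F$ is $(D,D)$-coercive for $D=\{x\in K:\|x-x_0\|\le1\}$. Finally, $x_0$ is not a solution, because $\langle x_0,y\rangle\ne0$ on $F(x_0)$. $\square$

**Remark 5.3.** None of the three requirements in condition (b) of Theorem 3.3 can be omitted. Theorem 5.2 shows this for local conicality, and Example 4.4 for the dimension of $Z$. Case 1 in the proof of Theorem 4.3 shows it for the requirement on finite dimensional sections.

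Two weaker forms of upper semicontinuity are often used for unbounded values. *Upper demicontinuity* [7] tests Definition 2.1 only on open half-spaces. *Hausdorff upper semicontinuity* at $x$ tests it only on the $\varepsilon$-neighborhoods of $F(x)$. Even together they do not suffice for Corollary 3.5.

**Example 5.4.** Let $K=\mathbb R^3_+$, $x_0=(1,1,0)$ and $e_3=(0,0,1)$. For $x\ne x_0$ let $F(x)=\{f(x)\}$, where

$$f(x)=x-x_0+\frac{e_3}{\|x-x_0\|}.$$

At $x_0$ take the closed convex set

$$F(x_0)=\{y:\ y_1\ge0,\ y_3\ge0,\ (y_2-1)^2\le y_1y_3\}.$$

Since $\langle x-x_0,f(x)\rangle>0$, the mapping is coercive with $D=Z=\{x_0\}$. The set $F(x_0)$ misses $N_K(x_0)=\mathbb R_+e_3$, so there is no solution.

As $x\to x_0$, the vector $y=f(x)$ satisfies $y_1,y_2\to0$ and $y_3\to\infty$. Its distance from the point $((y_2-1)^2/y_3,\,y_2,\,y_3)\in F(x_0)$ tends to $0$. So $F$ is Hausdorff upper semicontinuous.

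Now let $F(x_0)\subset H=\{y:\langle a,y\rangle>\beta\}$. Then $a_3\ge0$, because $e_3$ is a recession direction of $F(x_0)$. If $a_3>0$, then $\langle a,f(x)\rangle\to\infty$. If $a_3=0$, the points $(1,s,(s-1)^2)\in F(x_0)$ force $a_2=0$, and the point $(0,1,0)\in F(x_0)$ forces $\beta<0$; then $\langle a,f(x)\rangle\to0>\beta$. In both cases $f(x)\in H$ for $x$ near $x_0$. So $F$ is also upper demicontinuous.

## Conclusion

For coercive upper semicontinuous mappings, the compact convex values of Theorem 1.1 can be replaced by acyclic values satisfying the pointwise condition of Theorem 3.3. In Banach spaces, compactness can be discarded altogether exactly on the finitely generated cones. On a semialgebraic cone in $\mathbb R^n$, it can be discarded exactly at the locally conical points.

Two questions are not settled here. One is the pointwise characterization for cones that are not semialgebraic. The other is whether Theorem 4.1 holds for an infinite dimensional set $Z$ when $K=X$ and all values are weak\* closed and convex.
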